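\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\E{{\operatorname{\bf{E}}}}
\def\st{\operatorname{St}}
\def\enc{\operatorname{StEnc}}
\def\dec{\operatorname{StDec}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}
\title{Which Sources Admit Perfect Block Stegosystems?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the best speed of perfectly secure block steganography for every stationary source of covertexts over a finite alphabet. In a block stegosystem one encoder, of arbitrary block length and complexity, rewrites consecutive blocks and keeps no memory between them. Call two words of the same length synonyms if their probabilities have the same ratio in all contexts. The best speed is the entropy of the source minus the entropy rate of its classes of synonyms.

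For Markov sources the entropy itself is known to be attainable. We show that for an ergodic hidden Markov source it is attainable if and only if the Blackwell measure has an atom, or, equivalently, if and only if after some word the past leaves only finitely many possible distributions of the future. Arbitrarily weak symmetric noise, added to a positively correlated binary symmetric Markov chain, reduces the best speed from the entropy to zero. Finally, for hidden Markov sources with rational parameters, five states and seven letters, no algorithm distinguishes those with best speed zero from those with best speed equal to the entropy.
\end{abstract}
\end{frontmatter}

\section{Introduction}
This work asks how much information a perfectly secure block stegosystem can hide in a given stationary source of covertexts. We answer the question for finite alphabets, and then use the answer to find out for which ergodic hidden Markov sources the Shannon entropy can be reached.

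In the model of Cachin \cite{Cachin}, a stegosystem is perfectly secure if its output has exactly the distribution of the covertexts. For memoryless sources the attainable speed is well understood \cite{WM,RR09,BH}. B.~Ryabko and D.~Ryabko \cite{RR} treated sources with memory. In their protocol Alice cuts the covertext into blocks and rewrites each block separately, and Bob decodes without a key and without errors. They showed that for every Markov source of finite order the speed can approach the entropy. They also raised the question of general stationary sources, and proved that for certain distributions of a single block every fast stegosystem has exponential Kolmogorov complexity.

The distributions in that negative result are themselves exponentially complex. It is therefore natural to expect that lack of knowledge is the only obstacle, and that if Alice and Bob know the source and may use any block length and any amount of computation, then they can reach the entropy. We show that this is false already for a two-state Markov chain observed with noise. The obstacle is the dependence between a block and the text around it.

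The main idea is as follows. Call two words of the same length {\em synonyms} if replacing one by the other multiplies the probability of any text by the same factor. Alice can safely permute synonyms among their positions, because the factors cancel. It turns out that nothing faster is possible: the best speed is
$$
 C(\mu)=h(\mu)-\lim_{n\to\infty}\frac1n H(T_n),
$$
where $h(\mu)$ is the entropy rate of the source $\mu$ and $T_n$ is the class of synonyms of the first $n$ letters (Theorem~\ref{th:cap}). For a Markov source the class of a word is determined by a bounded number of letters at its two ends, so the second term vanishes.

Our principal result (Theorem~\ref{th:hmm}) says when this term vanishes for an ergodic hidden Markov source. It does so exactly when there is a word after which the whole past leaves only finitely many possible distributions of the future. If all the parameters of the source are positive, the condition is that after some word the source forgets its past completely. Thus the forgetting on which the construction of \cite{RR} relies is, in a weakened form, necessary. For example, take a binary chain that changes state with probability $p\in(0,1/2)$, and flip its letters independently with probability $\epsilon<1/2$. Then $C=h$ if $\epsilon=0$, but $C<h$ for every $\epsilon>0$, and $C=0$ if $0<\epsilon\le p$. On an explicit curve in the $(p,\epsilon)$-plane we have $0<C<h$. We also show that for hidden Markov sources with rational parameters no algorithm tells $C=0$ from $C=h$ (Theorem~\ref{th:und}).

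The upper bounds concern block stegosystems. They remain true if a fresh secret key is shared for every block. They also hold if Alice reads and rewrites just one passage, of any fixed length, inside a text that is otherwise left alone. They do not apply to encoders that keep a state from block to block or discard covertext, or that synthesize the whole text from a model, as in \cite{AP,SSKFS}.

The earlier result closest to our upper bound is that of Filler and Fridrich \cite{FF}. They fix a random operation, applied independently to all elements of the covertext, and describe the distributions that it preserves. The step leading to~(\ref{eq:factor}) below is a version of their argument. We fix the source instead, and optimize over all operations and block lengths. The matching construction extends that of \cite{RR09,RR}, which goes back to von Neumann and Elias \cite{Elias}. The limit of $H(T_n)/n$ is a semigroup analogue of the entropy of a random walk on a group \cite{Avez,KV}, and the proof of Theorem~\ref{th:hmm} borrows from that theory the idea of bounding this entropy by means of a boundary. To our knowledge, Theorems~\ref{th:cap}--\ref{th:und} are new.

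{\bf Contents.} Section~\ref{sec:not} fixes the protocol. Section~\ref{sec:cap} gives an example, the general construction, and the formula for the best speed. Section~\ref{sec:hmm} characterizes the ergodic hidden Markov sources for which the entropy is attainable. Section~\ref{sec:und} shows that the best speed cannot be computed.

\section{Notation and definitions}\label{sec:not}
The alphabet $A$ is finite and logarithms are binary. A {\em source} $\mu$ is the distribution of a stationary $A$-valued process, which we extend to a two-sided process $(X_t)_{t\in\Z}$. We write $X_i^j$ for $X_i\dots X_j$, and $\mu(x)$ for the probability that $X_1^{|x|}=x$. The entropy rate $h(\mu)=\lim H(X_1^n)/n$ satisfies the standard identities
\begin{equation}\label{eq:h}
 H(X_1^n\mid X_{-\infty}^0)=H(X_1^n\mid X_{n+1}^\infty)=nh(\mu).
\end{equation}
The {\em secret text} is a sequence of independent fair bits, independent of the covertext.

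\begin{definition}[block stegosystem]\label{def:st}
A stegosystem $\st$ with block length $n$ assigns to each $x\in A^n$ a finite complete prefix code $Y_x\subset\{0,1\}^*$, which may consist of the empty word alone. It has an {\bf encoder} $\enc(x,y)\in A^n$, defined for $y\in Y_x$, and a {\bf decoder} with $\dec(\enc(x,y))=y$.

For each successive block $x$ of $X_1,X_2,\dots$, Alice removes from the secret text its prefix $y\in Y_x$ and transmits $\enc(x,y)$. The {\bf speed} is $L(\st)=\E|y|/n$.
\end{definition}

This is the protocol of \cite{RR} with one convention added, which the constructions there satisfy. The sets $Y_x$ are prefix codes, so Alice does not inspect secret bits that she does not send. Given the covertext, the blocks are therefore transformed independently, all by the same stochastic matrix.

\begin{definition}[perfect security, capacity]
A stegosystem is {\bf perfectly secure} for $\mu$ if the transmitted sequence has distribution $\mu$. The {\bf capacity} $C(\mu)$ is the supremum of the speeds of such stegosystems, over all block lengths.
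\end{definition}
The stegosystem may depend on $\mu$ in any way.

\begin{definition}[synonyms]
Two words $x,x'$ of the same length and of positive probability are {\bf synonyms} if
\begin{equation}\label{eq:syn}
 \frac{\mu(uxv)}{\mu(x)}=\frac{\mu(ux'v)}{\mu(x')}\qquad\text{for all }u,v\in A^*.
\end{equation}
The class of $X_1^n$ under this equivalence relation is denoted by $T_n$.
\end{definition}

For square matrices $M_a$, $a\in A$, write $M_x=M_{x_1}\cdots M_{x_n}$. A source has {\em finite rank} if
\begin{equation}\label{eq:rep}
 \mu(x)=\pi M_xe\qquad\text{for all }x\in A^*
\end{equation}
for some real $d\times d$ matrices $M_a$, row vector $\pi$ and column vector $e$. A {\em hidden Markov source} with $d$ states is the case in which the $M_a$ are nonnegative, their sum is a stochastic matrix with stationary distribution $\pi$, and $e$ consists of ones. The entry $M_a(i,j)$ is then the probability of moving from state $i$ to state $j$ while emitting $a$.

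Any representation~(\ref{eq:rep}) can be made {\em reduced}, meaning that the vectors $\pi M_u$ span all rows and the vectors $M_ve$ span all columns. To do so, restrict the matrices to the span of the $\pi M_u$, and factor out the rows that annihilate every $M_ve$. In a reduced representation, (\ref{eq:syn}) is equivalent to
\begin{equation}\label{eq:synM}
 M_x/\mu(x)=M_{x'}/\mu(x').
\end{equation}

\section{The capacity of a stationary source}\label{sec:cap}
We begin with an example in which synonyms exist for a reason that has nothing to do with finite memory. Let $0<p<1/2$ and $0\le\epsilon<1/2$. The {\em noisy chain} $\mu_{p,\epsilon}$ described in the Introduction is the hidden Markov source over $\{0,1\}$ with $\pi=(1/2,1/2)$ and $M_a=\Gamma D_a$, where
$$
 \Gamma=\begin{pmatrix}1-p&p\\p&1-p\end{pmatrix},\quad
 D_0=\begin{pmatrix}1-\epsilon&0\\0&\epsilon\end{pmatrix},\quad
 D_1=\begin{pmatrix}\epsilon&0\\0&1-\epsilon\end{pmatrix}.
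$$
Take blocks of length 5. If the block is $01110$ or $10001$, Alice sends the first of these words when her secret bit is 0, and the second when it is 1. Every other block is sent as it is.

\begin{proposition}\label{pr:ex}
For every $\epsilon\in(0,1/2)$ there is $p\in(0,\epsilon)$ such that this stegosystem is perfectly secure for $\mu_{p,\epsilon}$. With $\lambda=\epsilon/(1-\epsilon)$ and $\rho=p/(1-p)$, it is given by
\begin{equation}\label{eq:curve}
 \lambda(1+\lambda+\lambda^2)\rho^4+(1+3\lambda+6\lambda^2+3\lambda^3+\lambda^4)\rho^2-\lambda^2=0.
\end{equation}
\end{proposition}
\begin{proof}
It suffices to show that $M_{01110}=M_{10001}$, since then the two words are equiprobable in every context. We have $M_{01110}=\Gamma W$, where $W=D_0\Gamma D_1\Gamma D_1\Gamma D_1\Gamma D_0$ is symmetric. The corresponding matrix for $10001$ is obtained from $W$ by exchanging the two states. So we only need $W_{00}=W_{11}$. Summing over the eight hidden paths and omitting the common factor $(1-\epsilon)^5(1-p)^4$, we get
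\begin{align*}
 W_{00}&=\lambda^3+(1+2\lambda+3\lambda^2)\rho^2+\lambda\rho^4,\\
 W_{11}&=\lambda^2+(3\lambda^3+2\lambda^4+\lambda^5)\rho^2+\lambda^4\rho^4.
\end{align*}
The difference is $1-\lambda$ times the left side of~(\ref{eq:curve}), which is negative at $\rho=0$ and positive at $\rho=\lambda$.
\end{proof}

\subsection{The general construction and its optimality}
In general synonyms are not equiprobable, so Alice cannot simply substitute one for another. She permutes them instead.

Let $\Pi$ be a partition of $A^\ell$ and let $m\ge1$. Write a block of length $m\ell$ as $x=x^1\dots x^m$ with $x^i\in A^\ell$. Let $S_x$ be the set of blocks obtained by permuting the subblocks $x^i$ without changing the sequence of their $\Pi$-cells. These sets partition $A^{m\ell}$. Following \cite{Elias,RR}, split each of them once and for all into {\em parts} whose sizes are distinct powers of two, and number the elements of each part. If $x$ lies in a part of size $2^j$, Alice takes $j$ secret bits and transmits the element of that part which has this number. Bob reads off the number. Denote this stegosystem by $\st(\Pi,m)$.

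Call $\Pi$ {\em admissible} for $\mu$ if any two words of positive probability in the same cell are synonyms.

\begin{theorem}\label{th:cap}
Let $\mu$ be a stationary source over a finite alphabet.
\begin{itemize}
\item[(i)] If a partition $\Pi$ of $A^\ell$ is admissible for $\mu$, then $\st(\Pi,m)$ is perfectly secure for $\mu$, and its speed is at least
$$
 \frac1\ell H\big(X_1^\ell\mid\Pi(X_1^\ell)\big)-\frac{|A|^\ell\log(m+1)+2}{m\ell}.
$$
\item[(ii)] A stegosystem with block length $n$ that is perfectly secure for $\mu$ has speed at most $H(X_1^n\mid T_n)/n$.
\item[(iii)] The capacity is
\begin{equation}\label{eq:cap}
 C(\mu)=\sup_n\frac1nH(X_1^n\mid T_n)=h(\mu)-\lim_{n\to\infty}\frac1nH(T_n).
\end{equation}
In particular, $C(\mu)>0$ if and only if some two different words are synonyms.
\end{itemize}
\end{theorem}

\begin{proof}
We use two consequences of~(\ref{eq:syn}). First, given its cell in an admissible partition, a block is independent of all the letters outside it. Second, if $x^i$ and $z^i$ are synonyms for each $i$, then replacing them one at a time gives
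\begin{equation}\label{eq:prod}
 \frac{\mu(ux^1\dots x^mv)}{\prod_i\mu(x^i)}=\frac{\mu(uz^1\dots z^mv)}{\prod_i\mu(z^i)}.
\end{equation}

(i) If $z\in S_x$, then $\mu(uxv)=\mu(uzv)$ for all $u,v$. Indeed, if some subblock has probability zero, both sides vanish. Otherwise~(\ref{eq:prod}) applies and its denominators are equal. The encoder replaces a block by a uniformly chosen element of its part. Applying it to any one block therefore preserves the distribution of the whole sequence. Hence so does applying it to any finite number of blocks, which proves security.

Given the set $S=S_{X_1^{m\ell}}$, the block is uniform on $S$. Order the parts of $S$ by decreasing size, and let $I=1,2,\dots$ be the index of the part containing the block. Each part is larger than all the later ones together, so $\E(I\mid S)\le2$. Comparison with the distribution $2^{-i}$ gives $H(I\mid S)\le\E I\le 2$. The expected number of secret bits is thus
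$$
 H(X_1^{m\ell}\mid S,I)\ge H(X_1^{m\ell}\mid S)-2 .
$$
The set $S$ is determined by the sequence of cells and by the multiplicities of the words of $A^\ell$ among the subblocks. The multiplicities have entropy at most $|A|^\ell\log(m+1)$. Given the cells, the block has entropy $mH(X_1^\ell\mid\Pi(X_1^\ell))$, by the independence noted above. The bound follows.

(ii) Let $Q(x,x')$ be the probability that the block $x$ is transmitted as $x'$, and let $B=\{x\in A^n:\mu(x)>0\}$. By security, $Q$ maps $B$ into $B$ and has the strictly positive stationary distribution $\mu$ there. So every state of $B$ is recurrent. Split the communicating classes into their cyclic subclasses, and let $D(x)$ be the subclass of $x$. As $j\to\infty$ along the common multiples of the periods, $Q^j(x,x')$ tends to $\mu(x')/\mu(D(x'))$ if $D(x)=D(x')$, and to 0 otherwise.

For every $m$, the distribution of $m$ consecutive blocks is invariant under $Q^{\otimes m}$. It is therefore invariant under $(Q^j)^{\otimes m}$, and under the limit of these matrices. For $x^1,\dots,x^m\in B$ this says that
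\begin{equation}\label{eq:factor}
 \mu(x^1\dots x^m)=\mu\big(D(x^1)\times\dots\times D(x^m)\big)\prod_{i=1}^m\frac{\mu(x^i)}{\mu(D(x^i))}.
\end{equation}
If $D(x)=D(x')$, then (\ref{eq:factor}) gives~(\ref{eq:syn}) whenever $|u|$ and $|v|$ are multiples of $n$. Summing over the outer letters, and using stationarity, gives it for all $u,v$. Thus each subclass consists of synonyms.

Let $X$ be the first block and $X'$ the block transmitted for it. Given $X=x$, the words $\enc(x,y)$, $y\in Y_x$, are distinct and have probabilities $2^{-|y|}$. Hence $nL(\st)=H(X'\mid X)$. The subclass $D(X')$ is a function of $X$, and $X'$ has the distribution of $X$, so
$$
 nL(\st)=H(X'\mid X)\le H(X'\mid D(X'))=H(X\mid D(X))\le H(X\mid T_n).
$$

(iii) Put $a_n=H(X_1^n\mid T_n)=H(X_1^n)-H(T_n)$. Parts (i) and (ii) give $C(\mu)=\sup a_n/n$. Let $T'$ be the class of $X_{n+1}^{n+k}$. By~(\ref{eq:prod}), $T_{n+k}$ is a function of $(T_n,T')$. Therefore
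$$
 a_{n+k}\ge H(X_1^{n+k}\mid T_n,T')=a_n+a_k,
$$
where the equality again uses the independence of a block from its context, given its class. So $a_n/n$ converges to its supremum, and~(\ref{eq:cap}) follows. Finally, $a_n>0$ exactly when some class contains two words of length $n$.
\end{proof}

The proof covers the two variants mentioned in the Introduction. If the encoder and the decoder share a key, drawn independently for each block, let $Q$ be the matrix averaged over the key. Then $nL(\st)=H(X'\mid X,\text{key})\le H(X'\mid X)$, and the rest is unchanged. If only one block of a two-sided text is rewritten, security means that $\mu(ux'v)=\sum_x\mu(uxv)Q(x,x')$ for all $u,v$. Passing to the limit of $Q^j$ again shows that each subclass consists of synonyms. The construction in (i) is secure in this sense as well. So both variants have capacity~(\ref{eq:cap}).

\subsection{Unknown parameters and infinite memory}
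The stegosystem $\st(\Pi,m)$ uses no probabilities. The partition of $A^\ell$ by the first $k$ and the last $k$ letters is admissible for all Markov sources of order $k$, and has at most $|A|^{2k}$ cells. This recovers the fact, proved in \cite{RR}, that the entropy can be approached without knowing which of these sources is in use. A similar statement holds for hidden Markov sources, with the capacity in place of the entropy.

\begin{corollary}
Fix the positions of the nonzero entries of the matrices $M_a$ so that their sum is irreducible, and consider all hidden Markov sources with these positions. There is a family of stegosystems that are perfectly secure for all these sources, and whose speeds have supremum $C(\mu)$ for Lebesgue-almost every choice of the entries.
\end{corollary}
\begin{proof}
The set of words of positive probability is the same for all these sources. Let $\Pi_\ell$ put two words of length $\ell$ in one cell if they are synonyms for all of them. Each of the countably many equations~(\ref{eq:syn}) is rational in the entries, so it holds either identically or on a null set. For almost every source, then, $\Pi_\ell$ coincides with synonymy for every $\ell$. Take the family $\st(\Pi_\ell,m)$, $\ell,m\ge1$.
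\end{proof}

The entropy can also be attainable for sources that never forget anything. Colour the sites of $\Z^N$ by independent fair bits, and let a simple random walk move over this picture. A letter consists of a step and the colour of the site reached. For $N=1$ this is the process that Kalikow \cite{Kalikow} showed not to be isomorphic to any i.i.d.\ process. The following argument is the one used for lamplighter groups in \cite{KV}.

\begin{proposition}
For this source, $C(\mu)=h(\mu)$ if and only if $N\le2$.
\end{proposition}
\begin{proof}
Let $R_n$ be the number of sites reached in the first $n$ steps. Then $\E R_n/n$ tends to the probability that the walk never returns, which is zero exactly when $N\le2$ \cite{DE}.

Two words of the same length with the same endpoint, the same set of sites reached and the same colours on it are synonyms. The number of connected sets of size $R$ containing a given site is at most exponential in $R$. Hence $H(T_n)=O(\E R_n+\log n)$.

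Conversely, suppose that two words reveal different partial colourings, as seen from their endpoints. Then some full colouring extends exactly one of the two. A continuation that reports this colouring and visits a site of disagreement is possible after one word and impossible after the other. So $T_n$ determines the partial colouring, and conditioning on the steps gives $H(T_n)\ge\E R_n$. It remains to apply~(\ref{eq:cap}).
\end{proof}

\section{Hidden Markov sources for which the entropy is attainable}\label{sec:hmm}
Let the {\em predictor} $P_t$ be the conditional distribution of the future $X_{t+1}^\infty$ given the past $X_{-\infty}^t$. It is a random probability measure. We call its distribution the {\em Blackwell measure} of the source. (Blackwell \cite{Blackwell} worked with the conditional distribution of the hidden state; the version used here does not depend on the representation.)

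\begin{theorem}\label{th:hmm}
Let $\mu$ be a stationary ergodic source of finite rank, for example an ergodic hidden Markov source. The following are equivalent.
\begin{itemize}
\item[(i)] $C(\mu)=h(\mu)$.
\item[(ii)] The Blackwell measure has an atom.
\item[(iii)] There is a nonempty word $w$ with $\mu(w)>0$ such that, given that the past ends with $w$, the predictor almost surely belongs to a fixed finite set.
\end{itemize}
If they hold, $w$ can be chosen so that the measures in this set are mutually singular.
\end{theorem}

\begin{proof}
The idea is to wait for a word whose matrix has the least possible rank. After this word the updates of the predictor lose no information, so they can be undone. We use this to show that each of (i) and (ii) makes the predictor, which is a function of the past, also a function of the future. Its different values must then be mutually singular, and finite rank leaves room for only finitely many of them. In the other direction, finitely many predictors allow us to describe $T_n$ by counting, as for a Markov source.

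We turn to the details. Statements about random variables are understood almost surely. Take a reduced representation~(\ref{eq:rep}), of dimension $d$. For row vectors $s$, the functions $v\mapsto sM_ve$ form a finite-dimensional space, which is closed under pointwise limits, and each of them determines $s$. By martingale convergence, $P_t(v)=\lim_j\mu(X_{t-j}^tv)/\mu(X_{t-j}^t)$. Hence $P_t(v)=s_tM_ve$ for a unique row vector $s_t$, which we identify with $P_t$. It satisfies $s_te=1$ and
\begin{equation}\label{eq:upd}
 s_{t'}=\frac{s_tM_z}{s_tM_ze},\qquad z=X_{t+1}^{t'},\quad t\le t'.
\end{equation}
By~(\ref{eq:synM}), $s_n$ is a function of $s_0$ and $T_n$.

Among nonempty words of positive probability choose $w$ for which the rank of $M_w$ is least, and let $V$ be the row space of $M_w$. If $\mu(wz)>0$, then $M_wM_z$ has the same rank as $M_w$, so $s\mapsto sM_z$ is injective on $V$. If an occurrence of $w$ ends at time $t$, then $s_t\in V$ by~(\ref{eq:upd}). Together with $s_te=1$, this gives the following.
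\begin{itemize}
\item[($*$)] If an occurrence of $w$ ends at time $t\le t'$, then $s_t$ is a function of $s_{t'}$ and $X_{t+1}^{t'}$.
\end{itemize}
Let $\Omega_w$ be the event that an occurrence of $w$ ends at time 0. We add one more condition to the list:
\begin{itemize}
\item[(iv)] There is a measurable function $\psi$ such that $s_0=\psi(X_1^\infty)$ on $\Omega_w$.
\end{itemize}
Clearly (iii) implies (ii), so the four implications below prove the theorem.

{\em (i) implies (iv).} Let $\tau(t)$ be the time at which the first occurrence of $w$ inside $X_{t+1}^\infty$ ends. It is finite by ergodicity. Let $\mathcal G_t$ be the $\sigma$-algebra generated by $X_{t+1}^\infty$ and $s_{\tau(t)}$. The times $\tau(t-1)\le\tau(t)$ are functions of $X_t^\infty$. Given $X_t^\infty$, the vectors $s_{\tau(t-1)}$ and $s_{\tau(t)}$ determine each other, by~(\ref{eq:upd}) and ($*$). So $\mathcal G_{t-1}$ is generated by $X_t$ and $\mathcal G_t$. The chain rule and stationarity now give
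$$
 H(X_1^n\mid\mathcal G_n)=\sum_{t=1}^nH(X_t\mid\mathcal G_t)=ng,\qquad\text{where } g=H(X_0\mid\mathcal G_0).
$$
The vector $s_{\tau(n)}$ is a function of $s_n$ and $X_{n+1}^\infty$, and given $s_n$ the future $X_{n+1}^\infty$ is independent of the past. Therefore, using~(\ref{eq:h}) in the last step,
\begin{align*}
 ng&\ge H(X_1^n\mid s_n,X_{n+1}^\infty)=H(X_1^n\mid s_n)\\
   &\ge H(X_1^n\mid X_{-\infty}^0,T_n)\ge nh(\mu)-H(T_n).
\end{align*}
Dividing by $n$ and using~(\ref{eq:cap}), we obtain
\begin{equation}\label{eq:g}
 g\ge C(\mu).
\end{equation}

Assume (i). Then for every $n$
$$
 H(X_1^n\mid X_{n+1}^\infty,s_{\tau(n)})=ng\ge nh(\mu)=H(X_1^n\mid X_{n+1}^\infty).
$$
So $X_1^n$ and $s_{\tau(n)}$ are independent given $X_{n+1}^\infty$. Shift time by $n$ and let $n\to\infty$: the whole past $X_{-\infty}^0$ is independent of $s_{\tau(0)}$ given $X_1^\infty$. But $s_{\tau(0)}$ is a function of $X_{-\infty}^0$ and $X_1^\infty$. It is thus independent of itself given $X_1^\infty$, which means that it is a function of $X_1^\infty$. On the event $X_1^{|w|}=w$ we have $\tau(0)=|w|$, so on this event $s_{|w|}$ is a function of $X_{|w|+1}^\infty$. A shift by $|w|$ gives (iv).

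{\em (ii) implies (iv).} The set of atoms is countable. If $s_0$ is an atom, then almost surely the pair $(s_0,X_1)$ takes a value of positive probability, and by~(\ref{eq:upd}) $s_1$ is an atom too. By stationarity the event that $s_0$ is an atom is invariant, and by ergodicity it has probability one. So $s_0$ is a countably valued function of the past, and can be approximated by functions of finitely many letters. After a shift, we get functions $f_n$ with
$$
 \Pr\big(s_n\ne f_n(X_1^n)\big)\to0 .
$$
On $\Omega_w$, by ($*$), $s_0$ is a function of $s_n$ and $X_1^n$. Hence on $\Omega_w$ it is a limit in probability of functions of $X_1^\infty$, which gives (iv).

{\em (iv) implies (iii).} The event $\Omega_w$ and the vector $s_0$ depend only on the past. Conditioning (iv) on the past, we see that on $\Omega_w$ the measure $P_0$ is concentrated on the set $\psi^{-1}(s_0)$. So, outside a null set, different values of $P_0$ on $\Omega_w$ are mutually singular. They are then linearly independent, and since they lie in a space of dimension $d$, there are at most $d$ of them. This also proves the last assertion of the theorem.

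{\em (iii) implies (i).} Now let $w$ be any word as in (iii). Let $F$ be the finite set of values that $s_0$ takes with positive probability when the past ends with $w$. For every word $u$,
$$
 \pi M_uM_w=\E\big[s_0\,{\bf 1}\{\text{the past ends with }uw\}\big],
$$
because both sides give $\mu(uwv)$ when multiplied by $M_ve$. The vectors $\pi M_u$ span all rows, so every row of $M_w$ is a linear combination of elements of $F$.

Let $s\in F$, and let $z$ be a word such that $wz$ ends with $w$. If $sM_ze>0$, then $sM_z/(sM_ze)\in F$ by~(\ref{eq:upd}). If $sM_ze=0$, then $sM_zM_ve=0$ for all $v$, since $s$ represents a probability measure, and hence $sM_z=0$. In both cases
\begin{equation}\label{eq:mono}
 sM_z=(sM_ze)\,s'\quad\text{with }s'\in F\cup\{0\},
\end{equation}
where we take $s'=0$ if $sM_z=0$.

Cut the text after the last letter of each occurrence of $w$. If $w$ occurs in $X_1^n$, we obtain $X_1^n=y\,w\,z_1\dots z_k\,y'$, where $yw$ ends with the first occurrence, each piece $z_i$ runs from one cut to the next, and $y'$ is the remainder. Let $\kappa_0$ be the identity on $F$. Let $\kappa_i(s)\in F\cup\{0\}$ be obtained from $\kappa_{i-1}(s)$ by~(\ref{eq:mono}) with $z=z_i$, with 0 mapped to 0. Then
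$$
 sM_{z_1\dots z_k}=\Big(\prod_{i=1}^k\kappa_{i-1}(s)M_{z_i}e\Big)\,\kappa_k(s),\qquad s\in F.
$$
The scalar factors commute. So the matrix $M_{X_1^n}$, and with it $T_n$, is determined by $y$, $y'$, $\kappa_k$ and the {\em unordered} list of the pairs $(\kappa_{i-1},z_i)$. There are only finitely many possible maps $\kappa_i$.

Fix $J$. Describe the pairs with $|z_i|\le J$ by their multiplicities, and write out $y$, $y'$, $\kappa_k$ and the other pairs in full. If $w$ does not occur, write out $X_1^n$. Let $B_n$ be the number of positions in $1,\dots,n$ that do not belong to a piece $z_i$ of length at most $J$. The description can be made prefix-free, of length at most $cB_n+O_J(\log n)$, where $c$ does not depend on $J$.

Let $R$ be the length of the piece of the two-sided text that contains position 0. It is finite by ergodicity. By stationarity, $\E B_n\le n\Pr(R>J)+2J+|w|$. Hence $\lim H(T_n)/n\le c\Pr(R>J)$. Letting $J\to\infty$ and using~(\ref{eq:cap}), we obtain (i).
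\end{proof}

Inequality~(\ref{eq:g}) is the counterpart of the fact that the entropy of a boundary does not exceed the entropy of the random walk \cite{KV}. The number $g$ is akin to the ambiguity rate of Jurgens and Crutchfield \cite{JC}, which measures how fast the predictor discards information about the past.

Call a word $w$ with $\mu(w)>0$ a {\em renewal word} if $\mu(uwv)\mu(w)=\mu(uw)\mu(wv)$ for all $u,v$. This is the case of a single predictor in (iii). The general case is wider. For example, toss two coins with different biases in $(0,1)$ alternately, starting with a random one. This ergodic source has two predictors, and no finite word excludes either of them. When all parameters are positive, the criterion simplifies.

\begin{corollary}\label{cor:pos}
Let $\mu$ be a hidden Markov source all of whose entries $M_a(i,j)$ are positive. Then $C(\mu)=h(\mu)$ if and only if $\mu$ has a renewal word. If, in addition, all the $M_a$ are invertible, then $C(\mu)=h(\mu)$ if and only if $\mu$ is i.i.d.
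\end{corollary}
\begin{proof}
Such a source is ergodic. Conditioning on the first step shows that the distributions of the future given different hidden states are within a constant factor of each other. Every predictor is a mixture of these distributions, so no two predictors are singular. The first claim follows from Theorem~\ref{th:hmm}.

Invertibility passes to invariant subspaces and quotients, and hence to the reduced representation. There the matrix of a renewal word has rank one. So the reduced representation has dimension one, and $\mu$ is i.i.d. Conversely, for an i.i.d.\ source every letter of positive probability is a renewal word.
\end{proof}

All three kinds of behaviour occur for the noisy chain.

\begin{corollary}
Let $0<p<1/2$, $0\le\epsilon<1/2$, and $\mu=\mu_{p,\epsilon}$.
\begin{itemize}
\item[(i)] $C(\mu)=h(\mu)$ if and only if $\epsilon=0$.
\item[(ii)] $C(\mu)=0$ whenever $0<\epsilon\le p$, and also for almost every pair $(p,\epsilon)$.
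\item[(iii)] $0<C(\mu)<h(\mu)$ on the curve~(\ref{eq:curve}).
\end{itemize}
\end{corollary}
\begin{proof}
For $\epsilon=0$ the source is Markov. For $\epsilon>0$ its matrices are positive and invertible. It is not i.i.d., since neighbouring letters have correlation $(1-2p)(1-2\epsilon)^2$. Corollary~\ref{cor:pos} gives (i), and then Proposition~\ref{pr:ex} gives (iii). It also follows that the given two-dimensional representation is reduced.

For (ii), define $\lambda$ and $\rho$ as in Proposition~\ref{pr:ex}, and let $0<\lambda\le\rho$. (This is an instance of the non-overlapping case of \cite{HM}.) Consider the ratio of the first coordinate of a positive row vector to the second. Multiplication by $\Gamma$ puts it in the open interval $(\rho,1/\rho)$. Multiplication by $D_0$ then makes it greater than $\rho/\lambda\ge1$, while multiplication by $D_1$ makes it less than $\lambda/\rho\le1$. So if $M_x$ and $M_{x'}$ are proportional, comparing $\pi M_x$ with $\pi M_{x'}$ shows that $x$ and $x'$ have the same last letter. Cancelling its matrix and repeating, we see that synonyms are equal. Hence $C(\mu)=0$.

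For any two different words of the same length, (\ref{eq:synM}) is a system of polynomial equations in $(p,\epsilon)$. We have just seen that it does not hold identically, so it holds on a null set. There are countably many pairs of words, which proves the second claim.
\end{proof}

By contrast, if the noise can only turn 1 into 0, and does so with probability less than one, then the letter 1 is a renewal word and the entropy remains attainable.

\section{Computational limitations: the capacity cannot be computed}\label{sec:und}
For a hidden Markov source with rational parameters, (\ref{eq:synM}) can be tested by linear algebra. If its capacity is positive, a search finds two different synonyms, and hence a perfectly secure stegosystem of positive speed. The Kolmogorov complexity of this stegosystem exceeds that of the source by at most a constant. So description length is no obstacle for these sources. The obstacle is that one cannot know whether the search will end.

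Uncomputability of a capacity has been shown before for channels with memory \cite{EP}, and it is undecidable whether a semigroup of integer matrices is free \cite{KBS}. Here we need a sharper alternative, in which the matrices come from a stationary source and either there are no two different synonyms or there is a renewal word.

\begin{theorem}\label{th:und}
Consider hidden Markov sources with five states and seven letters, all of whose entries $M_a(i,j)$ are positive rationals. No algorithm, given such a source and the promise that either $C(\mu)=0$ or $C(\mu)=h(\mu)>2$, decides which is the case.
\end{theorem}

\begin{proof}
We build a source that writes its past into the digits of one real number, which can be read from the probability of the next letter. The past can be recovered from this number unless it contains a solution of a given instance of Post's correspondence problem. A solution erases everything that came before it.

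Let $(\alpha_a,\beta_a)$, $a=1,\dots,5$, be pairs of words over $\{1,2\}$, and write $\alpha_z=\alpha_{z_1}\dots\alpha_{z_\ell}$, and likewise $\beta_z$. Neary \cite{Neary} proved that it is undecidable whether $\alpha_z=\beta_z$ for some nonempty $z$. Each of the five pairs can be tried as the first one. So it is also undecidable whether $\alpha_{1z}=\beta_{1z}$ for some $z$, possibly empty.

We use Paterson's encoding \cite{Paterson}. Let $[\gamma]$ be the value of the word $\gamma$ in base 3; different words have different values. Put
$$
 N_a=\begin{pmatrix}3^{|\alpha_a|}&0&0\\0&3^{|\beta_a|}&0\\ {[\alpha_a]}&[\beta_a]&1\end{pmatrix},\qquad
 f=([\alpha_1],[\beta_1],1),\qquad r=(1,-1,0)^{\top}.
$$
Then $fN_zr=[\alpha_{1z}]-[\beta_{1z}]$. Divide $f$ and the $N_a$ by a large integer, so that $\|f\|\le1$ and $\|yN_a\|\le\|y\|$ for all rows $y$, in the $\ell^1$ norm. Now $b(z)=fN_zr$ satisfies $|b(z)|\le1$, and $b(z)=0$ exactly when $\alpha_{1z}=\beta_{1z}$.

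{\em The source.} Let $A=\{1,\dots,7\}$, $\sigma_6=1$ and $\sigma_7=-1$, and let $\delta\in(0,1/6]$ be rational. For a row vector $s=(c,q,y)\in\R\times\R\times\R^3$ put $\theta=\theta(s)=q+yr$. Define $5\times5$ matrices by
$$
 7\,sM_a=\begin{cases}
 \big(c,\ \delta^2(ac+q),\ \delta^2yN_a\big),&a\le5,\\
 \big(c+\sigma_a\theta,\ \delta^2a(c+\sigma_a\theta),\ \delta^2\theta f\big),&a=6,7.
 \end{cases}
$$
With $e=(1,0,0,0,0)^\top$ we have $\sum_aM_ae=e$.

We make these matrices positive by a change of basis, in the spirit of \cite{Turakainen}. In the coordinates $(c,q/\delta,y/\delta)$, each $7M_a$ tends to $ee^\top$ as $\delta\to0$. Let $U$ be an invertible rational matrix whose first row is $(1/5,\dots,1/5)$ and whose other rows have sum zero. Then $U^{-1}e$ consists of ones, and all entries of $U^{-1}ee^\top U$ equal $1/5$. So, after the two changes of basis, the rows of $\sum_aM_a$ have sum one, and every entry of every $M_a$ tends to $1/35$. Trying $\delta=1/6,1/7,\dots$, we find a value for which all entries are positive. This gives a hidden Markov source $\mu$ of the required form. In the original coordinates $\mu(x)=\pi M_xe$, where $\pi$ is the unique row with $\pi\sum_aM_a=\pi$ and $\pi e=1$.

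Let $\Delta=\{(1,q,y):|q|+\|y\|\le1/4\}$. On $\Delta$ we have $|\theta|\le1/4$ and $|\theta/(1\pm\theta)|\le1/3$. For $s\in\Delta$ write $s\cdot a=sM_a/(sM_ae)$, and extend this notation to words. Since $\delta^2(7+1/3)<1/4$, we have $s\cdot a\in\Delta$. The matrix $\sum_aM_a$ sends $s$ to a convex combination of these points, so it has a fixed point in the compact convex set $\Delta$. Thus $\pi\in\Delta$.

The probability of the letter $a$ after the word $x$ is $1/7$ for $a\le5$, and $(1+\sigma_a\theta(\pi\cdot x))/7$ for $a=6,7$. It never exceeds $5/28$, so $h(\mu)\ge\log(28/5)>2$. For $s\in\Delta$, $a\in\{6,7\}$ and a word $z=z_1\dots z_\ell$ over $\{1,\dots,5\}$, induction on $\ell$ gives
\begin{equation}\label{eq:theta}
 \theta(s\cdot az)=\sum_{j=1}^{\ell}\delta^{2j}z_{\ell+1-j}
 +\delta^{2\ell+2}\Big(a+b(z)\,\frac{\theta(s)}{1+\sigma_a\theta(s)}\Big).
\end{equation}

{\em Suppose that $b(z)=0$ for some $z$.} By~(\ref{eq:theta}), $\theta(s\cdot6z)$ is the same for all $s\in\Delta$. The point $s'\cdot6$ depends on $s'\in\Delta$ only through $\theta(s')$, so $s\cdot6z6$ is the same for all $s\in\Delta$ too. Taking $s=\pi\cdot u$ shows that $6z6$ is a renewal word. By Corollary~\ref{cor:pos}, $C(\mu)=h(\mu)$.

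{\em Suppose that $b(z)\ne0$ for all $z$.} Then the number $\theta(s\cdot az)$ determines $a$, $z$ and $\theta(s)$. To see this, divide it by $\delta^2$, subtract the nearest integer, and repeat. By~(\ref{eq:theta}), each remainder has absolute value at most $1/3$, and the integers obtained are $z_\ell,\dots,z_1,a$. We stop at the first integer greater than 5. The last remainder is $b(z)\theta(s)/(1+\sigma_a\theta(s))$, and it determines $\theta(s)$.

Let $x$ and $x'$ be synonyms. By~(\ref{eq:syn}), the letter 6 has the same probability after $6x$ as after $6x'$, so $\theta(\pi\cdot6x)=\theta(\pi\cdot6x')$. Both $6x$ and $6x'$ are concatenations of groups of the form $az$. We have just shown that their last groups coincide, and that the values of $\theta$ before these groups coincide. Repeating the argument, and recalling that $|x|=|x'|$, we get $x=x'$. By Theorem~\ref{th:cap}, $C(\mu)=0$.

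An algorithm that distinguishes the two cases would therefore solve the correspondence problem.
\end{proof}

In particular, among the sources of Theorem~\ref{th:und} that have positive capacity, the shortest block length at which anything can be hidden is not bounded by any computable function of the length of their description. Indeed, by Theorem~\ref{th:cap}(ii), such a bound would let us decide whether $C(\mu)=0$ by testing finitely many pairs of words for synonymy.

\begin{thebibliography}{99}
\bibitem{AP} R.~Anderson, F.~Petitcolas, On the limits of steganography, IEEE J. Sel. Areas Commun. 16 (1998).
\bibitem{Avez} A.~Avez, Entropie des groupes de type fini, C. R. Acad. Sci. Paris 275 (1972).
\bibitem{BH} F.~Balado, D.~Haughton, Asymptotically optimum perfect universal steganography of finite memoryless sources, IEEE Trans. Inform. Theory 64 (2018); arXiv:1410.2659.
\bibitem{Blackwell} D.~Blackwell, The entropy of functions of finite-state Markov chains, in: Trans. First Prague Conference on Information Theory, 1957.
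\bibitem{Cachin} C.~Cachin, An information-theoretic model for steganography, Inform. and Comput. 192 (2004).
\bibitem{DE} A.~Dvoretzky, P.~Erd\H os, Some problems on random walk in space, in: Proc. Second Berkeley Symposium, 1951.
\bibitem{Elias} P.~Elias, The efficient construction of an unbiased random sequence, Ann. Math. Statist. 43 (1972).
\bibitem{EP} D.~Elkouss, D.~P\'erez-Garc\'\i a, Memory effects can make the transmission capability of a communication channel uncomputable, Nature Communications 9 (2018).
\bibitem{FF} T.~Filler, J.~Fridrich, Complete characterization of perfectly secure stego-systems with mutually independent embedding operation, in: Proc. IEEE ICASSP, 2009.
\bibitem{HM} G.~Han, B.~Marcus, Derivatives of entropy rate in special families of hidden Markov chains, IEEE Trans. Inform. Theory 53 (2007).
\bibitem{JC} A.~Jurgens, J.~Crutchfield, Ambiguity rate of hidden Markov processes, Phys. Rev. E 104 (2021); arXiv:2105.07294.
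\bibitem{KV} V.~Kaimanovich, A.~Vershik, Random walks on discrete groups: boundary and entropy, Ann. Probab. 11 (1983).
\bibitem{Kalikow} S.~Kalikow, $T,T^{-1}$ transformation is not loosely Bernoulli, Ann. of Math. 115 (1982).
\bibitem{KBS} D.~Klarner, J.-C.~Birget, W.~Satterfield, On the undecidability of the freeness of integer matrix semigroups, Internat. J. Algebra Comput. 1 (1991).
\bibitem{Neary} T.~Neary, Undecidability in binary tag systems and the Post correspondence problem for five pairs of words, in: Proc. STACS, 2015.
\bibitem{Paterson} M.~Paterson, Unsolvability in $3\times3$ matrices, Stud. Appl. Math. 49 (1970).
\bibitem{RR09} B.~Ryabko, D.~Ryabko, Asymptotically optimal perfect steganographic systems, Probl. Inf. Transm. 45 (2009).
\bibitem{RR} B.~Ryabko, D.~Ryabko, Constructing perfect steganographic systems, Inform. and Comput. 209 (2011); arXiv:0809.1593.
\bibitem{SSKFS} C.~Schroeder de Witt, S.~Sokota, J.~Z.~Kolter, J.~Foerster, M.~Strohmeier, Perfectly secure steganography using minimum entropy coupling, in: Proc. ICLR, 2023; arXiv:2210.14889.
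\bibitem{Turakainen} P.~Turakainen, Generalized automata and stochastic languages, Proc. Amer. Math. Soc. 21 (1969).
\bibitem{WM} Y.~Wang, P.~Moulin, Perfectly secure steganography: capacity, error exponents, and code constructions, IEEE Trans. Inform. Theory 54 (2008); arXiv:cs/0702161.
\end{thebibliography}

\end{document}
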